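# Matching Estimators with Any Number of Treated Observations: Inference without Symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study inference on the average treatment effect on the treated after nearest neighbor matching. Ferman (2021) proposes a sign-changes test for samples with few treated and many control observations. We show that his symmetry assumption does not ensure validity with a fixed number of treated observations, and we construct a test that is valid under a weaker assumption, which allows skewed errors and skewed treatment effects. Its confidence limits are finite with the smallest number of treated observations for which any valid limits can be finite. When this number diverges, no restriction on asymmetry is needed, and the test is asymptotically equivalent to the normal test with known variance. With at most two covariates, or three if their densities have bounded variation, validity holds uniformly over all treated sample sizes. We also obtain necessary and sufficient sampling rates for the original test.

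*Keywords:* matching estimators, few treated units, bounded asymmetry, randomization inference, Gaffke's test

*JEL Codes:* C12; C14; C21

## 1 Introduction

Nearest neighbor (NN) matching often compares a small number $N_1$ of treated units with a large number $N_0$ of controls. The normal approximation of Abadie and Imbens (2006) requires both numbers to diverge. Ferman (2021), building on Canay, Romano and Shaikh (2017), instead applies sign changes to the matched differences. We refer to his two main inference results, Propositions 4.1 and 4.2 of the March 2021 draft, as F4.1 and F4.2. The first asserts validity for fixed $N_1$ when the errors are conditionally symmetric and the conditional treatment effect has a symmetric distribution. The second dispenses with symmetry when $N_1^r/N_0$ has a finite positive limit for some $r>\max\{k/2,2\}$, where $k$ is the number of covariates.

In this paper, we construct one test that improves on both statements. We first show that F4.1 does not hold as stated. Its two symmetry conditions do not make the matched differences symmetric under heteroskedasticity, and a 10% test with five treated units can have a limiting rejection rate above 23%. Our test is valid for every fixed $N_1$ under those conditions, and more generally under a bound on asymmetry. With the same settings, it also covers constant effects with heteroskedastic, possibly skewed, log-concave errors. A matching lower bound shows that no procedure gives finite confidence limits with fewer treated units.

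This robustness has no first-order cost when $N_1\to\infty$. The confidence interval is then equivalent to the normal interval with known variance, whatever the ratio $N_1/N_0$ and whether or not the bound on asymmetry is correct. The only remaining rate condition concerns the matching bias. It always holds for $k\le2$, and for $k\le 3$ with densities of bounded variation. For the original sign-changes test we find the exact range of admissible rates. With densities of bounded variation, the condition $r>\max\{k/2,2\}$ becomes $r>\max\{k/4,1\}$.

The later literature on matching does not, to our knowledge, provide such a test. The survey of Alvarez, Ferman and Wüthrich (2026) justifies sign changes by assuming symmetry of the sum of the error and the effect heterogeneity. Otsu and Rai (2017), Chen and Han (2024) and Meng, Smith and Miratrix (2025) allow controls to be reused, but need $N_1\to\infty$. Following Guo and Rothenhäusler (2023), Jin (2026) validates paired randomization tests after optimal matching without replacement for $k\le3$, with proportional sample sizes and a twice differentiable regression function. Viel, Truquet and Yamane (2025) obtain a bias of order $N_0^{-2/k}$ for NN matching, also with two derivatives. We obtain this order for Lipschitz regression functions, using regularity of both covariate densities instead.

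Our main external tool is the test of Gaffke (2005), whose validity was proved by Vlassis and Thomas (2026). Ming et al. (2026) establish its efficiency for bounded data, and Ramdas and Martinez-Taboada (2026) apply it to transformations of unbounded data. We use it in the same way. What is new is a transformation whose mean is controlled by asymmetry alone, and a sharp rule for combining the asymmetries of effects and errors. Romano and Wolf (2000) and Derumigny, Girard and Guyonvarch (2025) combine finite-sample validity with asymptotic exactness under known support or moment bounds. Pinelis (2006) gives conservative tests under a different notion of bounded asymmetry.

Section 2 describes the setting, and Section 3 studies the estimator. Section 4 presents the test and the main results, Propositions 4.3 and 4.4. Section 5 contains the lower bound and the sharp rates for sign changes. Section 6 concludes. Proofs are in the Appendix.

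## 2 Setting and Notation

Let $W$ be a binary treatment, $Y(0)$ and $Y(1)$ the potential outcomes, $Y=Y(W)$, and $X\in\mathbb R^k$ the covariates. Both potential outcomes are integrable given $W=1$, and the estimand is
$$\tau=\mathbb E[Y(1)-Y(0)\mid W=1].$$

**Assumption 2.1 (Sample and conditional independence).** The data are two independent random samples from the laws of $(Y,X)$ given $W=1$ and given $W=0$, with sizes $N_1,N_0$ and index sets $\mathcal I_1,\mathcal I_0$. Moreover, $Y(0)$ is independent of $W$ given $X$.

**Assumption 2.2 (Distribution of covariates).** Given $W=w$, $X$ has a density $f_w$ with compact support $\mathbb X_w$, and $\mathbb X_1\subseteq\mathbb X_0$. On $\mathbb X_1$, both densities are bounded and $f_0$ is bounded away from zero. There is $c_0>0$ such that every ball with center in $\mathbb X_1$ and radius $r\le1$ meets $\mathbb X_1$ in volume at least $c_0r^k$.

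These are Ferman's conditions without differentiability of the densities. We extend $f_w$ by zero outside $\mathbb X_w$. Limits are taken as $N_0\to\infty$, with the population fixed and $N_1$ a deterministic function of $N_0$.

Fix the number of matches $M$, and let $\mathcal J_M(x)$ index the $M$ controls closest to $x$ in Euclidean distance. A distance defined by a fixed positive definite matrix reduces to this case by a linear change of variables. For $i\in\mathcal I_1$ and $j\in\mathcal I_0$, put
$$w_j(x)=\frac{1\{j\in\mathcal J_M(x)\}}M,\qquad w_{ij}=w_j(X_i),\qquad K_j=\sum_i w_{ij}.$$
The matched differences and the NN estimator are
$$\hat\tau_i=Y_i-\sum_jw_{ij}Y_j,\qquad \hat\tau=\frac1{N_1}\sum_i\hat\tau_i .$$
The set $\mathcal D=\{j:K_j>1/M\}$ contains the controls that are used more than once.

## 3 Asymptotic Bias and Asymptotic Distribution

Write $\mu_w(x)=\mathbb E[Y\mid X=x,W=w]$, $\epsilon=Y-\mu_W(X)$ and $\Delta(x)=\mu_1(x)-\mu_0(x)-\tau$. Let $\xi_x,\eta_x^1,\dots,\eta_x^M$ be independent, where $\xi_x$ has the law of $\epsilon$ given $(X,W)=(x,1)$ and each $\eta_x^m$ has its law given $(X,W)=(x,0)$. Define
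$$\nu_x=\xi_x-\frac1M\sum_{m=1}^M\eta_x^m,\qquad \kappa=\Delta(X)+\nu_X\quad\text{with }X\sim f_1 .$$
Thus $\tau+\kappa$ is the matched difference under exact matching. For diverging $N_1$ we use a weaker form of Ferman's regularity conditions.

**Assumption 3.1 (Distribution of outcomes).** The function $\mu_0$ is Lipschitz on $\mathbb X_0$. For some $q>2$, $\mathbb E[|Y|^q\mid W=1]<\infty$ and $\mathbb E[|\epsilon|^q\mid X=x,W=0]$ is bounded. The variance $\sigma_0^2(x)=\mathbb E[\epsilon^2\mid X=x,W=0]$ is bounded away from zero.

Let $\beta=\mathbb E[\hat\tau]-\tau$, $\sigma_U^2=\operatorname{Var}(Y-\mu_0(X)\mid W=1)$, and
$$V=N_1\sigma_U^2+\sum_jK_j^2\sigma_0^2(X_j).$$
The typical matching distance is $h=N_0^{-1/k}$. We measure the regularity of the densities by
$$\omega(s)=\sup_{\|u\|\le s}\sum_{w=0}^1\int|f_w(x+u)-f_w(x)|\,dx .$$
For all densities, $\omega(s)\to0$ as $s\to0$. If they have bounded variation, for example if they are Lipschitz on convex supports, then $\omega(s)=O(s)$.

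**Proposition 3.1.** *Suppose Assumptions 2.1 and 2.2 hold.*

1. *If $N_1$ is fixed, then $\Pr(\mathcal D=\emptyset)\to1$, and $(\hat\tau_i-\tau)_{i\in\mathcal I_1}$ converges in distribution to a vector of independent copies of $\kappa$.*
2. *Under Assumption 3.1, $|\beta|=O(h\,\omega(h))$.*
3. *Under Assumption 3.1, if $N_1\to\infty$ at any rate, then $N_1(\hat\tau-\tau-\beta)/\sqrt V\overset d\to N(0,1)$.*

Part 1 is Ferman's limit law without his continuity condition on the law of $Y(0)$ given $X$. Part 3 is a version of the Abadie–Imbens limit theorem. Part 2 uses the fact that matches from $x$ to $y$ and matches from $y$ to $x$ have opposite biases and nearly equal frequencies.

## 4 Inference

We test $H_0:\tau=c$ at level $\alpha\in(0,1)$, and write $z_\alpha=\Phi^{-1}(1-\alpha/2)$.

### 4.1 The sign-changes test

The sign-changes test $\phi(c)$ rejects when $|\sum_i(\hat\tau_i-c)|$ exceeds the $\lceil2^{N_1}(1-\alpha)\rceil$-th smallest of the values $|\sum_ig_i(\hat\tau_i-c)|$, $g\in\{-1,1\}^{N_1}$. Ferman's studentized statistic orders the sign vectors in the same way and gives the same test. His symmetry assumption is:

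**(S)** The errors $\xi_x$ and $\eta^1_x$ are symmetric about zero for every $x\in\mathbb X_1$, and $\Delta(X)$ is symmetric about zero given $W=1$.

The proof of F4.1 infers from (S) that $\kappa$ is symmetric. This can fail when the dispersion of $\nu_x$ is related to $\Delta(x)$.

**Proposition 4.1.** *Fix $N_1$ with $2^{1-N_1}\le\alpha$, and let $\delta>0$. There is a population with normal errors that satisfies all assumptions of F4.1 and has*
$$\liminf\mathbb E[\phi(\tau)]\ge(3/4)^{N_1}+(1/4)^{N_1}-\delta .$$

As $\delta\to0$, the bound is about $0.238$ for $N_1=5$, $\alpha=0.10$, and about $0.178$ for $N_1=6$, $\alpha=0.05$. Ferman's argument does apply if symmetry of $\kappa$ is assumed directly.

### 4.2 Bounded asymmetry

For $\lambda\ge2$ and $t>0$, define the nondecreasing function
$$\chi_{\lambda,t}(z)=\begin{cases}\min\{z,t\}&\text{if }z\ge-t,\\-(\lambda-1)t&\text{if }z<-t.\end{cases}$$
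We call a random variable $Z$ *balanced of order $\lambda$* if
$$\mathbb E[\chi_{\lambda,t}(Z)]\le0\quad\text{and}\quad\mathbb E[\chi_{\lambda,t}(-Z)]\le0\qquad\text{for all }t>0.$$
By convention, order 1 means that $Z=0$ almost surely. The property is preserved by rescaling, by mixing and by increasing $\lambda$. Unequal treatment of the two tails was suggested by the trimmed-mean bounds of Puccetti et al. (2019).

**Assumption 4.1 (Bounded asymmetry).** For some $\lambda_1\in\{1\}\cup[2,\infty)$ and $\lambda_2\ge2$, $\Delta(X)$ is balanced of order $\lambda_1$ given $W=1$, and $\nu_x$ is balanced of order $\lambda_2$ for $f_1$-almost every $x$. We write $\Lambda=\lambda_1\lambda_2$.

**Proposition 4.2.**

1. *A variable that is symmetric about zero is balanced of order 2.*
2. *A mean-zero variable with a log-concave density is balanced of order 4.*
3. *A mean-zero variable is balanced of some finite order if, for a constant $C$, both signs and all large $t$, $\mathbb E[|Z|1\{\pm Z>t\}]\le Ct\Pr(\pm Z>t)$.*
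4. *Under Assumption 4.1, $\kappa$ is balanced of order $\Lambda$.*

Part 4 is the key step. It allows any relation between the size of the effect and the distribution of the errors.

By part 1, (S) implies Assumption 4.1 with $\Lambda=4$. Since convolution preserves log-concavity, $\Lambda=4$ also covers $\Delta=0$ with log-concave errors whose shape and scale depend on $x$ and on the treatment. If effects and errors are both log-concave, $\Lambda=16$ suffices. Part 3 covers centered bounded, gamma, lognormal and finite-mean Pareto variables, so $\Lambda$ can also serve as a sensitivity parameter.

### 4.3 The test

We first separate the noise of reused controls from the matched differences. Let $\hat\mu_0(x)$ be the average outcome of the $L=\lceil\sqrt{N_0}\rceil$ controls closest to $x$, and let $\hat\epsilon_j=Y_j-\hat\mu_0(X_j)$. Define the scores
$$Z_i(c)=\hat\tau_i-c+\sum_{j\in\mathcal D}w_{ij}\hat\epsilon_j\quad(i\in\mathcal I_1),\qquad Z_j=-K_j\hat\epsilon_j\quad(j\in\mathcal D).$$
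They sum to $N_1(\hat\tau-c)$. Giving controls their own residual terms follows Otsu and Rai (2017). We do so only for reused controls.

Let $\hat s>0$ be a scale computed from the control sample that converges in probability to a constant $s\in(0,\infty)$. A fixed number is allowed. Set
$$t=\hat s\,\sqrt{N_1}\big/\log(e+N_1).$$
Let $E_0$ and $E_a$, $a\in\mathcal I_1\cup\mathcal D$, be independent unit exponential variables, and let $\Pr^*$ denote probability over them given the data. For a chosen $\Lambda\ge2$, define
$$p_\pm(c)={\Pr}^*\Big(\sum_{i\in\mathcal I_1}E_i\,\chi_{\Lambda,t}(\pm Z_i(c))\pm\sum_{j\in\mathcal D}E_jZ_j\le(\Lambda-1)\,t\,E_0\Big),$$
$$\psi(c)=1\big\{\min(p_+(c),p_-(c))\le\alpha/2\big\}.$$
Since $p_+$ is nondecreasing in $c$ and $p_-$ is nonincreasing, the accepted values form an interval. Its endpoints, possibly infinite, are
$$\underline\tau=\sup\{c:p_+(c)\le\alpha/2\},\qquad\overline\tau=\inf\{c:p_-(c)\le\alpha/2\}.$$

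**Proposition 4.3.** *Suppose Assumptions 2.1, 2.2 and 4.1 hold, and $N_1\geq1$ is fixed. Then $\limsup\Pr(p_\pm(\tau)\le\alpha/2)\le\alpha/2$ for each sign, and hence*
$$\limsup\mathbb E[\psi(\tau)]\le\alpha .$$
*In particular, the test with $\Lambda=4$ is valid under (S).*

This result needs neither continuous outcomes, nor smoothness in $x$, nor finite variances. When $N_1$ diverges, Assumption 4.1 can be dropped, and we only need to control the bias.

**Assumption 4.2 (Sampling rates).** $\sqrt{\min\{N_1,N_0\}}\;h\,\omega(h)\to0$.

This holds for all densities if $\min\{N_1,N_0\}=O(N_0^{2/k})$. It holds for densities of bounded variation if $\min\{N_1,N_0\}=o(N_0^{4/k})$.

**Proposition 4.4.** *Suppose Assumptions 2.1, 2.2 and 3.1 hold.*

1. *If $N_1\to\infty$ at any rate, then for any choice of $\Lambda\ge2$,*
$$\underline\tau=\hat\tau-(z_\alpha+o_p(1))\frac{\sqrt V}{N_1},\qquad\overline\tau=\hat\tau+(z_\alpha+o_p(1))\frac{\sqrt V}{N_1}.$$
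*If Assumption 4.2 also holds, then $\mathbb E[\psi(\tau)]\to\alpha$.*
2. *Suppose Assumption 4.1 holds, and $\bar N=\bar N(N_0)\le\infty$ satisfies Assumption 4.2 in place of $N_1$. Then*
$$\limsup_{N_0\to\infty}\ \sup_{1\le N_1\le\bar N}\mathbb E[\psi(\tau)]\le\alpha .$$
*One may take $\bar N=\infty$ if $k\le2$, or if $k=3$ and $\omega(s)=O(s)$.*

**Remark 4.1.** The proofs use Assumption 4.1 only through the balance of $\kappa$. If $\kappa$ itself is symmetric, $\Lambda=2$ suffices. Some restriction is needed for fixed $N_1$, by the argument of Bahadur and Savage (1956).

## 5 Comparing Alternative Inference Methods

The sign-changes test can reject as soon as $2^{-N_1}\le\alpha/2$. Our test needs more treated units when $\Lambda>2$. The next result shows that every valid procedure needs as many.

**Proposition 5.1.** *Fix $N_1,\lambda_1,\lambda_2$, and let $\mathcal P$ be the set of populations satisfying Assumptions 2.1, 2.2 and 4.1.*

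1. *If $(1-1/\Lambda)^{N_1}\le\alpha/2$, then $\underline\tau\ge\min_i\hat\tau_i-t$ and $\overline\tau\le\max_i\hat\tau_i+t$ with probability tending to one.*
2. *Suppose $(1-1/\Lambda)^{N_1}>\alpha/2$. Let $\ell$ be any lower confidence limit, possibly randomized, with $\limsup\Pr(\ell>\tau)\le\alpha/2$ for each population in $\mathcal P$. Take any population in $\mathcal P$ with $\Delta=0$ and bounded, conditionally symmetric errors. Then, for every $\delta>0$,*
$$\liminf\Pr(\ell\le\tau-\delta)\ge1-\frac{\alpha/2}{(1-1/\Lambda)^{N_1}}>0 .$$

*Part 2 also holds, with $\Lambda=4$, if Assumption 4.1 is replaced by (S).*

Under (S), a bounded equal-tailed interval therefore requires exactly 11 treated units at the 90% level, and 13 at the 95% level. Similar counts appear in the convex hull intervals of Kuchibhotla, Balakrishnan and Wasserman (2024). Proposition 5.1 also shows that the product $\lambda_1\lambda_2$ in Proposition 4.2 cannot be lowered.

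We now determine when the original test is valid in large samples.

**Proposition 5.2.** *Let $N_1\to\infty$, and let $\mathcal Q$ be the set of populations satisfying Assumptions 2.1, 2.2 and 3.1.*

1. *For a population in $\mathcal Q$, $\mathbb E[\phi(\tau)]\to\alpha$ if $N_1=o(N_0)$ and Assumption 4.2 holds.*
2. *We have $\limsup\mathbb E[\phi(\tau)]\le\alpha$ for every population in $\mathcal Q$ if and only if $N_1=o(N_0)$ and $N_1=O(N_0^{2/k})$.*
3. *The same holds for every population in $\mathcal Q$ with $\omega(s)=O(s)$ if and only if $N_1=o(N_0)$ and $N_1=o(N_0^{4/k})$.*

The examples that prove necessity satisfy all assumptions of F4.2 other than its rate condition. Like F4.2, the result concerns the test without Ferman's finite-sample adjustment for shared neighbors. The following table summarizes the conditions for validity.

| Setting | Sign-changes test | Test $\psi$ |
|---|---|---|
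| $N_1$ fixed, condition (S) | can over-reject | valid with $\Lambda=4$ |
| $N_1\to\infty$, general densities | $N_1=o(N_0)$ and $N_1=O(N_0^{2/k})$ | $\min\{N_1,N_0\}=O(N_0^{2/k})$ |
| $N_1\to\infty$, bounded variation | $N_1=o(N_0)$ and $N_1=o(N_0^{4/k})$ | $\min\{N_1,N_0\}=o(N_0^{4/k})$ |

## 6 Conclusion

One test based on NN matching can be valid with a fixed number of treated units and skewed outcomes, and equivalent to the normal test when that number grows. It also gives finite confidence limits with as few treated units as possible. Our guarantees are asymptotic in $N_0$ and hold for each fixed population. For small $N_1$ the test can be conservative, and its power depends on the threshold $t$, which we have neither optimized nor studied by simulation.

## References

Abadie, A. and Imbens, G. W. (2006). Large sample properties of matching estimators for average treatment effects. *Econometrica*, 74:235–267.

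Alvarez, L., Ferman, B., and Wüthrich, K. (2026). Inference with few treated units. arXiv:2504.19841.

Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Annals of Mathematical Statistics*, 27:1115–1122.

Canay, I. A., Romano, J. P., and Shaikh, A. M. (2017). Randomization tests under an approximate symmetry assumption. *Econometrica*, 85:1013–1030.

Chen, S. and Han, F. (2024). Limit theorems of matching estimators with a fixed number of matches. arXiv:2411.05758.

Derumigny, A., Girard, L., and Guyonvarch, Y. (2025). Can we have it all? Non-asymptotically valid and asymptotically exact confidence intervals for expectations and linear regressions. arXiv:2507.16776.

Ferman, B. (2021). Matching estimators with few treated and many control observations. arXiv:1909.05093, draft of March 2021.

Gaffke, N. (2005). Three test statistics for a nonparametric one-sided hypothesis on the mean of a nonnegative variable. *Mathematical Methods of Statistics*, 14:451–467.

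Guo, K. and Rothenhäusler, D. (2023). On the statistical role of inexact matching in observational studies. *Biometrika*, 110:631–644.

Jin, Y. (2026). When does inexact matching ensure balance and inference without adjustment? arXiv:2610.10873.

Kuchibhotla, A. K., Balakrishnan, S., and Wasserman, L. (2024). The HulC: confidence regions from convex hulls. *Journal of the Royal Statistical Society B*, 86:586–622.

Meng, X., Smith, A., and Miratrix, L. (2025). Variance estimation after matching or re-weighting. arXiv:2506.11317.

Ming, J., Ramdas, A., Shen, Y., Wang, R., and Waudby-Smith, I. (2026). A triply efficient finite-sample confidence interval for bounded means. arXiv:2607.18661.

Otsu, T. and Rai, Y. (2017). Bootstrap inference of matching estimators for average treatment effects. *Journal of the American Statistical Association*, 112:1720–1732.

Pinelis, I. (2006). Student's t-test without symmetry conditions. arXiv:math/0606160.

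Puccetti, G., Rigo, P., Wang, B., and Wang, R. (2019). Centers of probability measures without the mean. *Journal of Theoretical Probability*, 32:1482–1501.

Ramdas, A. and Martinez-Taboada, D. (2026). Gaussian-efficient nonasymptotic confidence sets for unbounded means. arXiv:2610.42058.

Romano, J. P. and Wolf, M. (2000). Finite sample nonparametric inference and large sample efficiency. *Annals of Statistics*, 28:756–778.

Stone, C. J. (1977). Consistent nonparametric regression. *Annals of Statistics*, 5:595–620.

Viel, S., Truquet, L., and Yamane, I. (2025). Convergence rate for nearest neighbour matching: geometry of the domain and higher-order regularity. arXiv:2504.21633.

Vlassis, N. and Thomas, P. S. (2026). An exact distribution-free test for means of nonnegative random variables. Preprint.

## Appendix A: Proof of Main Results

The positive constants $C$ and $c_0$ may change between occurrences and do not depend on the sample sizes. Let $\mathbf X_0$ collect the control covariates, and let $\mathcal F$ be generated by $\mathbf X_0$ and the treated sample. Given $\mathcal F$, the control errors $\epsilon_j$ are independent and centered, with variances $\sigma_j^2=\sigma_0^2(X_j)$.

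Let $r_m(x)$ be the distance from $x$ to its $m$-th closest control. Put
$$R_m=\sup_{x\in\mathbb X_1}r_m(x),\qquad\bar w_j=\int w_jf_1,\qquad\bar K=\max_jK_j,\qquad v=N_1+N_1^2/N_0 .$$
With $U_i=Y_i-\mu_0(X_i)-\tau$ and $b(x)=\mu_0(x)-\sum_jw_j(x)\mu_0(X_j)$, we have
$$\hat\tau_i-\tau=U_i-\sum_jw_{ij}\epsilon_j+b(X_i).\tag{1}$$

### A.1 Lemmas

**Lemma A.1 (Vlassis and Thomas, 2026).** *For $x\in[0,\infty)^n$, let $\mathcal K(x)=\Pr^*(\sum_{i=1}^nE_i(x_i-1)\le E_0)$. If $T_1,\dots,T_n$ are independent and nonnegative with $\mathbb E[T_i]\le1$, then $\Pr(\mathcal K(T_1,\dots,T_n)\le a)\le a$ for every $a\in(0,1)$.*

The result is usually written with the uniform Dirichlet weights $E_i/\sum_{l=0}^nE_l$; see also Ming et al. (2026, Theorem 2.1). The function $\mathcal K$ is nonincreasing in each argument, and it is continuous because $E_0$ has a density.

**Lemma A.2.** *Under Assumptions 2.1 and 2.2:*

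*(a) $R_m\overset p\to0$ if $m=o(N_0)$.*

*(b) $\mathbb E\sum_j\bar w_j^m\le CN_0^{1-m}$ for $m=2,3,4$.*

*(c) $\sum_jK_j^2\ge v/(2M)$ and $\mathbb E\sum_jK_j^2\le Cv$. If $N_1\to\infty$, then $\mathbb E[\bar K^2]=o(v)$ and $\bar K=o_p(N_1)$.*

**Proof.** Let $\pi(x,r)$ be the $f_0$-probability of the ball with center $x$ and radius $r$. Assumption 2.2 gives
$$\pi(x,r)\ge c_0r^k\qquad(x\in\mathbb X_1,\ r\le\operatorname{diam}\mathbb X_0).\tag{2}$$
For (a), cover $\mathbb X_1$ by finitely many balls of radius $\delta$ with centers in $\mathbb X_1$. With probability tending to one, each contains at least $m$ controls, and then $R_m\le2\delta$.

For (b), Markov's inequality applied to $2^{-\mathrm{Bin}(N,p)}$ gives
$$\Pr(\mathrm{Bin}(N,p)\le m)\le2^me^{-Np/2}.\tag{3}$$
Hence $\Pr(r_M(x)>r)\le Ce^{-c_0N_0r^k}$, uniformly over $x\in\mathbb X_1$. Let $A_j=\{x\in\mathbb X_1:j\in\mathcal J_M(x)\}$. Write $(M\bar w_j)^m$ as an integral over $A_j^m$ and single out the point farthest from $X_j$. Since $f_1$ is bounded,
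$$(M\bar w_j)^m\le C\int_{A_j}\|x-X_j\|^{k(m-1)}f_1(x)\,dx\le C\int_{A_j}r_M(x)^{k(m-1)}f_1(x)\,dx .$$
Each $x$ belongs to $M$ of the sets $A_j$. Summing and taking expectations proves (b).

For (c), we have $\sum_jK_j=N_1$ and $K_j^2\ge K_j/M$. Therefore $\sum_jK_j^2\ge\max\{N_1/M,N_1^2/N_0\}$. Given $\mathbf X_0$, $MK_j$ is $\mathrm{Bin}(N_1,M\bar w_j)$, so
$$\mathbb E[K_j^2\mid\mathbf X_0]=N_1\bar w_j/M+N_1(N_1-1)\bar w_j^2\tag{4}$$
and $\mathbb E[K_j^4\mid\mathbf X_0]\le C(N_1\bar w_j+N_1^4\bar w_j^4)$. By (b) and $\sum_j\bar w_j=1$,
$$\mathbb E\sum_jK_j^2\le Cv,\qquad\mathbb E[\bar K^4]\le C(N_1+N_1^4/N_0^3)\le Cv^2(N_1^{-1}+N_0^{-1}).$$
The last claims follow, since $v=o(N_1^2)$ when $N_1\to\infty$. ∎

Under Assumption 3.1, it follows that $V\ge c_0v$ and $V=O_p(v)$. Define also
$$V_0=N_1\sigma_U^2+\sum_jK_j\sigma_j^2/M,$$
which satisfies $c_0N_1\le V_0\le V$.

**Lemma A.3.** *Suppose Assumptions 2.1, 2.2 and 3.1 hold, $N_1\to\infty$, and $c$ is a possibly random sequence with $c\overset p\to\tau$. Write $Z_i=Z_i(c)$, and let $a$ range over $\mathcal I_1\cup\mathcal D$.*

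*(a) $\max_{i\in\mathcal I_1}|Z_i|$ and $\max_i|\hat\tau_i-\tau|$ are $O_p(N_1^{1/q})$.*

*(b) $\sum_aZ_a^2/V\overset p\to1$ and $\max_aZ_a^2/V\overset p\to0$.*

*(c) $\sum_i(\hat\tau_i-\tau)^2/V_0\overset p\to1$.*

**Proof.** Both $|Z_i(0)|$ and $|\hat\tau_i|$ are at most $|Y_i|+\sum_jw_{ij}(|Y_j|+|\hat\mu_0(X_j)|)$. This has a bounded $q$-th moment, by Jensen's inequality given the covariates. Part (a) follows from a union bound.

For the other parts we may assume $q\le4$. For $\mathcal H=\mathcal D$ or $\mathcal H=\emptyset$, define
$$\zeta_i=U_i-\sum_{j\notin\mathcal H}w_{ij}\epsilon_j\quad(i\in\mathcal I_1),\qquad\zeta_j=-K_j\epsilon_j\quad(j\in\mathcal H).$$
Their sum of squares is
$$\sum_iU_i^2+\sum_j\gamma_j\epsilon_j^2-2\sum_{j\notin\mathcal H}\epsilon_j\sum_iw_{ij}U_i+\sum_{j\ne l;\ j,l\notin\mathcal H}\epsilon_j\epsilon_l\sum_iw_{ij}w_{il}.\tag{5}$$
Here $\gamma_j=K_j/M$ if $\mathcal H=\emptyset$. If $\mathcal H=\mathcal D$, then $\gamma_j=K_j^2$, because $K_j\in\{0,1/M\}$ outside $\mathcal D$.

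Given $\mathcal F$, the last two terms of (5) are centered. We have $(\sum_iw_{ij}U_i)^2\le K_j\sum_iw_{ij}U_i^2$ and $\sum_iw_{ij}w_{il}\le\bar K$. Their conditional variances are therefore at most $C\bar K\sum_iU_i^2$ and $C\bar KN_1$, and both terms are $o_p(N_1)$. The first term is $N_1\sigma_U^2+o_p(N_1)$.

In both cases, $\max_j\gamma_j/\sum_j\gamma_j\overset p\to0$ by Lemma A.2. The von Bahr–Esseen inequality gives
$$\mathbb E\Big[\Big|\sum_j\gamma_j(\epsilon_j^2-\sigma_j^2)\Big|^{q/2}+\max_j(\gamma_j\epsilon_j^2)^{q/2}\,\Big|\,\mathcal F\Big]\le C\sum_j\gamma_j^{q/2}=o_p\Big(\Big(\sum_j\gamma_j\Big)^{q/2}\Big).$$
Thus (5) equals $V_0(1+o_p(1))$ if $\mathcal H=\emptyset$, and $V(1+o_p(1))$ if $\mathcal H=\mathcal D$. Also, $\max_{j\in\mathcal D}\zeta_j^2=o_p(v)$. Part (c) follows from (1), the bound $|b(X_i)|\le CR_M$ and the triangle inequality.

Now take $\mathcal H=\mathcal D$, and put $d_j=\hat\mu_0(X_j)-\mu_0(X_j)$. A matched control lies within $R_M$ of $\mathbb X_1$, so its $L$ closest controls lie within $2R_L$ of it once $L\ge M$. Hence $\mathbb E[d_j^2\mid\mathcal F]\le C(R_L^2+1/L)$ for $j\in\mathcal D$. We have
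$$Z_i-\zeta_i=\tau-c+b(X_i)-\sum_{j\in\mathcal D}w_{ij}d_j,\qquad Z_j-\zeta_j=K_jd_j .$$
By Jensen's inequality and $K_j\le MK_j^2$,
$$\sum_a(Z_a-\zeta_a)^2\le C\Big(N_1(\tau-c)^2+N_1R_M^2+\sum_{j\in\mathcal D}K_j^2d_j^2\Big)=o_p(v).$$
Together with (a), this proves (b). ∎

### A.2 Proof of Proposition 3.1

**Part 1.** Two treated units can share a match only if their distance is at most $2R_M$. Their covariates are almost surely distinct, so $\Pr(\mathcal D=\emptyset)\to1$.

Following Stone (1977), we show that every bounded measurable $g$ satisfies
$$\mathbb E\sum_jw_{ij}|g(X_j)-g(X_i)|\to0.\tag{6}$$
For continuous $g$, this follows from Lemma A.2(a). Otherwise, choose a continuous $\tilde g$ with $\int|g-\tilde g|^2f_0\le\delta^2$. Since $f_1\le Cf_0$, we have $\mathbb E|g-\tilde g|(X_i)\le C\delta$. By Cauchy–Schwarz and Lemma A.2(b),
$$\mathbb E\sum_jw_{ij}|g-\tilde g|(X_j)=\mathbb E\sum_j\bar w_j|g-\tilde g|(X_j)\le(C/N_0)^{1/2}(N_0\delta^2)^{1/2}.$$
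Letting $\delta\to0$ proves (6).

Let $\varphi_w(\cdot;x)$ be the characteristic function of $Y$ given $(X,W)=(x,w)$. On $\{\mathcal D=\emptyset\}$, the characteristic function of $(\hat\tau_i)$ at $(u_i)$, given all covariates, is
$$\prod_i\Big(\varphi_1(u_i;X_i)\prod_{j\in\mathcal J_M(X_i)}\varphi_0(-u_i/M;X_j)\Big).$$
By (6), replacing each $X_j$ by the corresponding $X_i$ changes this product by $o(1)$ in $L^1$. The expectation of the resulting product is the characteristic function of independent copies of $\tau+\kappa$.

**Part 2.** By (1), $\beta=\int\mathbb E[b(x)]f_1(x)\,dx$. A control located at $y$ is a match for $x$ with probability $\Psi(\pi(x,\|x-y\|))$, where $\Psi(p)=\Pr(\mathrm{Bin}(N_0-1,p)\le M-1)$. With $H(x,y)=f_1(x)f_0(y)\Psi(\pi(x,\|x-y\|))$, we obtain
$$\beta=\frac{N_0}{M}\iint(\mu_0(x)-\mu_0(y))H(x,y)\,dy\,dx.\tag{7}$$
Exchanging $x$ and $y$ shows that $H(x,y)$ can be replaced by $\{H(x,y)-H(y,x)\}/2$. This difference vanishes unless both points lie in $\mathbb X_0$ and one lies in $\mathbb X_1$. By symmetry and the Lipschitz condition,
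$$|\beta|\le CN_0\int_{\mathbb X_1}\int_{\mathbb X_0}\|x-y\|\,|H(x,y)-H(y,x)|\,dy\,dx .$$
Write $y=x+u$ and $r=\|u\|$. Then $H(x,y)-H(y,x)$ equals
$$\{f_1(x)f_0(y)-f_1(y)f_0(x)\}\Psi(\pi(x,r))+f_1(y)f_0(x)\{\Psi(\pi(x,r))-\Psi(\pi(y,r))\}.$$
By (3), $\Psi(p)\le Ce^{-c_0N_0p}$ and
$$|\Psi'(p)|=(N_0-1)\Pr(\mathrm{Bin}(N_0-2,p)=M-1)\le CN_0e^{-c_0N_0p}.$$
The second term of the decomposition is nonzero only if $y\in\mathbb X_1$, and then (2) applies at both points. Hence
$$|H(x,y)-H(y,x)|\le Ce^{-c_0N_0r^k}\Big(\sum_w|f_w(y)-f_w(x)|+N_0|\pi(x,r)-\pi(y,r)|\Big).$$
Fubini's theorem gives $\int|\pi(x,r)-\pi(x+u,r)|\,dx\le Cr^k\omega(r)$. Therefore
$$|\beta|\le CN_0\int\|u\|\,\omega(\|u\|)\,(1+N_0\|u\|^k)\,e^{-c_0N_0\|u\|^k}du .$$
Subadditivity gives $\omega(\|u\|)\le(1+\|u\|/h)\omega(h)$. Rescaling $u$ by $h$ and using $N_0h^k=1$ yields $|\beta|\le Ch\,\omega(h)$.

**Part 3.** Let $B=\int bf_1$, so that $\mathbb E[B]=\beta$. Deleting control $j$ changes $B$ by at most $CR_{M+1}\bar w_j$. The Efron–Stein inequality, the bound $(\sum_j\bar w_j^2)^2\le\sum_j\bar w_j^3$ and Lemma A.2 give
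$$\operatorname{Var}(B)\le C\,\mathbb E\Big[R_{M+1}^2\sum_j\bar w_j^2\Big]\le C(\mathbb E[R_{M+1}^4])^{1/2}/N_0=o(1/N_0).$$
Given $\mathbf X_0$, the $b(X_i)$ are independent with mean $B$ and are bounded by $CR_M$. Hence
$$\sum_ib(X_i)=N_1\beta+o_p(\sqrt v).\tag{8}$$

Let $G=\sum_jK_j^2\sigma_j^2$, $\bar G=\mathbb E[G\mid\mathbf X_0]$ and $\bar V=N_1\sigma_U^2+\bar G\ge c_0v$. Deleting a treated unit changes $G$ by at most $C\bar K$. Applying Efron–Stein given $\mathbf X_0$, we get $\mathbb E[(G-\bar G)^2]\le CN_1\mathbb E[\bar K^2]=o(v^2)$. Thus $V/\bar V\overset p\to1$.

Since $\sum_jK_j^q\le\bar K^{q-2}\sum_jK_j^2=o_p(v^{q/2})$, Lyapunov's theorem gives, for every real $u$,
$$\mathbb E\Big[\exp\Big(-\mathrm iu\sum_jK_j\epsilon_j/\sqrt{\bar V}\Big)\,\Big|\,\mathcal F\Big]=\exp\big(-u^2\bar G/(2\bar V)\big)+o_p(1).$$
The leading term depends only on $\mathbf X_0$. The $U_i$ are i.i.d., centered and independent of $\mathbf X_0$, and $N_1/\bar V$ is bounded. So
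$$\mathbb E\Big[\exp\Big(\mathrm iu\sum_iU_i/\sqrt{\bar V}\Big)\,\Big|\,\mathbf X_0\Big]=\exp\big(-u^2N_1\sigma_U^2/(2\bar V)\big)+o(1).$$
Iterated expectations and bounded convergence show that $(\sum_iU_i-\sum_jK_j\epsilon_j)/\sqrt{\bar V}\overset d\to N(0,1)$. The result follows from (1) and (8). ∎

### A.3 Proof of Proposition 4.1

Let $X$ be uniform on $[-1,1]^k$ in both groups, and fix $a>0$. Given $X=x$, let $Y(0)$ be $N(0,a^2)$, and let $Y(1)$ be normal with mean $x_1$ and standard deviation $a+\max\{-x_1,0\}/a$. Then $\tau=0$, $\Delta(X)$ is uniform on $[-1,1]$, and all assumptions of F4.1 hold.

As $a\to0$, $\Pr(\kappa>0\mid X=x)$ tends to $1$ for $x_1>0$ and to $1/2$ for $x_1<0$. Hence $\Pr(\kappa>0)\to3/4$ and $\Pr(\kappa<0)\to1/4$.

If all $\hat\tau_i$ have the same strict sign, the observed statistic is the largest sign-change value, and exactly two sign vectors attain it. Since $\lceil2^{N_1}(1-\alpha)\rceil\le2^{N_1}-2$, the test rejects. By Proposition 3.1, this event has limiting probability $\Pr(\kappa>0)^{N_1}+\Pr(\kappa<0)^{N_1}$. Take $a$ small. ∎

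### A.4 Proof of Proposition 4.2

Write $F_t=\Pr(Z<-t)$. The definition of $\chi$ gives
$$\mathbb E[\chi_{\lambda,t}(Z)]\le t\Pr(Z>0)-(\lambda-1)tF_t\le t(1-\lambda F_t).\tag{9}$$
If $\mathbb E[Z]=0$, then $\chi_{\lambda,t}(z)\le z$ for $z\ge-t$ also gives
$$\mathbb E[\chi_{\lambda,t}(Z)]\le\mathbb E[|Z|1\{Z<-t\}]-(\lambda-1)tF_t.\tag{10}$$
All hypotheses are invariant under a change of sign, so it is enough to verify one of the two defining inequalities.

**Part 1.** The function $\chi_{2,t}$ is bounded and odd.

**Part 2.** The distribution function $F$ of $Z$ is continuous and log-concave. Jensen's inequality gives Grünbaum's bound, $\log F(0)\ge\mathbb E[\log F(Z)]=-1$. If $F_t\ge e^{-3/2}$, the first bound in (9) with $\lambda=4$ is at most $t(1-e^{-1}-3e^{-3/2})<0$.

If $0<F_t<e^{-3/2}$, then $\log F(0)-\log F(-t)\ge1/2$. Concavity gives $F(-t-u)\le F_te^{-u/(2t)}$ for $u\ge0$, and so
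$$\mathbb E[|Z|1\{Z<-t\}]=tF_t+\int_0^\infty F(-t-u)\,du\le3tF_t .$$
This inequality also holds if $F_t=0$. Apply (10).

**Part 3.** We may assume that $Z$ is not degenerate. Choose $t_1>0$ with $F_{t_1}>0$, and $t_0>t_1$ from which the hypothesis holds. For $t\le t_1$, (9) is nonpositive if $\lambda\ge1/F_{t_1}$. For $t_1<t<t_0$,
$$\mathbb E[|Z|1\{Z<-t\}]\le t_0F_t+Ct_0F_{t_0}\le(1+C)(t_0/t_1)\,tF_t .$$
Hence (10) is nonpositive for all $t>t_1$ if $\lambda-1\ge(1+C)t_0/t_1$.

**Part 4.** The case $\lambda_1=1$ follows by mixing over $X$. Let $\lambda_1\ge2$, so that $\Lambda\ge2\lambda_2\ge4$. We claim that, if $\nu$ is balanced of order $\lambda_2$, then
$$\mathbb E[\chi_{\Lambda,t}(a+\nu)]\le\chi_{\lambda_1,t}(a)\qquad\text{for every }a\in\mathbb R.\tag{11}$$
For $a>t$, this holds because $\chi_{\Lambda,t}\le t$.

Suppose $a<-t$. Letting $u\downarrow0$ in $\mathbb E[\chi_{\lambda_2,u}(\nu)]/u\le0$ gives $\Pr(\nu>0)\le(\lambda_2-1)\Pr(\nu<0)$, and hence $\Pr(\nu\le0)\ge1/\lambda_2$. Since $a+\nu<-t$ when $\nu\le0$, the left side of (11) is at most
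$$t-\Lambda t\Pr(\nu\le0)\le-(\lambda_1-1)t.$$

Suppose $|a|\le t$. Then $\chi_{\Lambda,t}(a+z)\le a+\chi_{\lambda_2,2t}(z)$ for every $z$:

- If $z>2t$, the right side is at least $t$.
- If $|z|\le2t$, then $a+z\ge-3t\ge-(\Lambda-1)t$, so the left side is at most $a+z$.
- If $z<-2t$, the left side is $-(\Lambda-1)t\le-t-2(\lambda_2-1)t$, which is at most the right side.

Taking expectations bounds the left side of (11) by $a$. This proves (11).

Apply (11) given $X$, with $a=\Delta(X)$. We obtain
$$\mathbb E[\chi_{\Lambda,t}(\kappa)]\le\mathbb E[\chi_{\lambda_1,t}(\Delta(X))\mid W=1]\le0.\qquad∎$$

### A.5 Proof of Proposition 4.3

Define $T(z)=1+\chi_{\Lambda,1}(z)/(\Lambda-1)\ge0$ and $g(z_1,\dots,z_{N_1})=\mathcal K(T(z_1),\dots,T(z_{N_1}))$. On $\{\mathcal D=\emptyset\}$,
$$p_+(\tau)=g\big(((\hat\tau_i-\tau)/t)_{i\in\mathcal I_1}\big).$$
The function $T$ is upper semicontinuous, and $\mathcal K$ is continuous and nonincreasing. Hence $\{g\le\alpha/2\}$ is closed.

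With $N_1$ fixed, $t$ converges in probability to a constant $t_*>0$. Proposition 3.1 and the Slutsky and portmanteau theorems give
$$\limsup\Pr(p_+(\tau)\le\alpha/2)\le\Pr\big(g(\kappa_1/t_*,\dots,\kappa_{N_1}/t_*)\le\alpha/2\big),$$
where the $\kappa_i$ are independent copies of $\kappa$. By Proposition 4.2, $\mathbb E[T(\kappa_i/t_*)]\le1$. Lemma A.1 bounds the right side by $\alpha/2$. The same argument with $-\kappa$ applies to $p_-$. ∎

### A.6 Proof of Proposition 4.4

**Part 1.** Let $c\overset p\to\tau$. Since $N_1^{1/q}/t\overset p\to0$, Lemma A.3(a) shows that, with probability tending to one, $\chi_{\Lambda,t}$ leaves every $\pm Z_i(c)$ unchanged. On that event,
$$p_\pm(c)={\Pr}^*\Big(\pm\sum_a(E_a-1)Z_a-(\Lambda-1)tE_0\le\mp N_1(\hat\tau-c)\Big).$$
By the Berry–Esseen theorem, the conditional distribution function of $\sum_a(E_a-1)Z_a/(\sum_aZ_a^2)^{1/2}$ is uniformly within $C\max_a|Z_a|/(\sum_aZ_a^2)^{1/2}$ of $\Phi$. Also, $t/\sqrt V\overset p\to0$, because $V\ge c_0N_1$. Lemma A.3(b) therefore gives
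$$p_\pm(c)=\Phi\big(\mp N_1(\hat\tau-c)/\sqrt V\big)+o_p(1).\tag{12}$$

We have $\sqrt V/N_1\overset p\to0$, and $\hat\tau\overset p\to\tau$ by Proposition 3.1. So (12) applies to $c=\hat\tau-u\sqrt V/N_1$ for every fixed $u$, and gives $p_\pm(c)\overset p\to\Phi(\mp u)$. Monotonicity of $p_\pm$ yields the expansions of the endpoints.

Finally,
$$N_1|\beta|/\sqrt V\le C\sqrt{\min\{N_1,N_0\}}\,h\,\omega(h).\tag{13}$$
Under Assumption 4.2, it follows that $N_1(\hat\tau-\tau)/\sqrt V\overset d\to N(0,1)$. Then (12) with $c=\tau$ gives $\mathbb E[\psi(\tau)]\to\alpha$.

**Part 2.** If the claim fails, there are pairs $(N_0,N_1)$ with $N_0\to\infty$ and $N_1\le\bar N$ along which the rejection probability stays above $\alpha+\delta$, for some $\delta>0$. Along a subsequence, $N_1$ is constant or diverges. The first case contradicts Proposition 4.3. The second contradicts part 1, whose proof applies along subsequences. ∎

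### A.7 Proof of Proposition 5.1

**Part 1.** If $\mathcal D=\emptyset$ and $c\le\min_i\hat\tau_i-t$, every transformed score in $p_+(c)$ equals $t$. Hence
$$p_+(c)={\Pr}^*\Big(\sum_iE_i\le(\Lambda-1)E_0\Big)=\big(\mathbb E[e^{-E_1/(\Lambda-1)}]\big)^{N_1}=(1-1/\Lambda)^{N_1}\le\alpha/2 .$$
The upper endpoint is handled in the same way, and $\Pr(\mathcal D=\emptyset)\to1$.

**Part 2.** Let $D_\lambda$ equal $1-\lambda$ with probability $1/\lambda$, and $1$ otherwise. Let $\nu$ be an independent symmetric variable with $|\nu|\le\bar\nu$. We first show that, for $\lambda\ge2$, the variable $aD_\lambda+\nu$ is balanced of order $\lambda$ once $a$ exceeds a bound depending only on $\lambda$ and $\bar\nu$.

For $\lambda=2$ it is symmetric. For $\lambda>2$ and large $a$, let $Z$ be this variable or its negative. Then $Z$ has mean zero, lies in $[-m-\bar\nu,-m+\bar\nu]$ with probability at least $1/\lambda$, and is positive otherwise. Here $m=(\lambda-1)a$ or $m=a$. If $t<m-\bar\nu$, apply (9). Otherwise, $(\lambda-1)t\ge(\lambda-1)(m-\bar\nu)\ge m+\bar\nu$ for large $a$, and (10) applies.

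Now let $P$ be a population as in the statement, and let $P_1$ be its law of $(X,Y)$ among the treated. Choose $A\subseteq\mathbb X_1$ with $P_1(X\in A)=(\lambda_2-1)/(\Lambda-1)$. Let $P_1'$ be the law of $(X,Y-\Lambda\delta)$ given $X\in A$. Define a population $Q$ with the same control law, the same law of $Y(0)$ given $X$, and treated law
$$Q_1=(1-1/\Lambda)P_1+P_1'/\Lambda .$$
It satisfies Assumptions 2.1 and 2.2. Since $\Delta=0$ under $P$, its average effect is $\tau-\delta$.

Under $Q_1$, the set $A$ has probability $1/\lambda_1$. At each $x\in A$, the outcome is shifted with probability $1/\lambda_2$. Thus $\Delta(X)$ has the law of $\delta D_{\lambda_1}$, which is zero if $\lambda_1=1$. The matched error is $\nu_x+\lambda_1\delta D_{\lambda_2}$ on $A$, with independent summands, and $\nu_x$ elsewhere. Hence $Q\in\mathcal P$ for all large $\delta$. If $\lambda_1=\lambda_2=2$, then $Q$ also satisfies (S).

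Since $Q_1\ge(1-1/\Lambda)P_1$ as measures, for every $N_0$,
$$(1-1/\Lambda)^{N_1}{\Pr}_P(\ell>\tau-\delta)\le{\Pr}_Q(\ell>\tau-\delta).$$
The upper limit of the right side is at most $\alpha/2$. This proves the bound for large $\delta$, and for all $\delta>0$ by monotonicity. ∎

### A.8 Proof of Proposition 5.2

By Lemma A.3(a) and (c) and the Berry–Esseen theorem for the random signs, $\phi(\tau)$ rejects exactly when
$$|N_1(\hat\tau-\tau)|/\sqrt{V_0}>z_\alpha+o_p(1).\tag{14}$$

**Sufficiency.** By (4) and Lemma A.2(b), $\mathbb E[V-V_0]\le CN_1^2/N_0$. Hence $V/V_0\overset p\to1$ if $N_1=o(N_0)$. Part 1 now follows from Proposition 3.1, (13) and (14). It implies sufficiency in parts 2 and 3.

**Necessity.** Let $f_0$ be uniform on $[-1,2]^k$, let $\mathbb X_1=[0,1]^k$, and let $Y(0)=Y(1)=\mu_0(X)+\epsilon$, with $\epsilon$ standard normal and independent of $(X,W)$. Then $\tau=0$ and $V_0=N_1(1+1/M)$. Unless stated otherwise, $f_1$ is uniform.

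*Step 1: $N_1=o(N_0)$ is necessary.* Take $\mu_0=0$, so that $\beta=0$. By (4), $\bar V-V_0\ge N_1(N_1-1)/N_0$. Suppose $N_1/N_0$ is bounded away from zero along a subsequence. Since $V/\bar V\overset p\to1$, there is $\delta>0$ such that $V/V_0\ge1+\delta$ with probability tending to one along it. By (14),
$$\limsup\mathbb E[\phi(\tau)]\ge2\Phi\big(-z_\alpha/\sqrt{1+\delta}\big)>\alpha .$$

We may now assume $N_1=o(N_0)$. Proposition 3.1 and (14) then give
$$\mathbb E[\phi(\tau)]=\Pr\Big(\big|N(0,1)+\beta\sqrt{N_1/(1+1/M)}\big|>z_\alpha\Big)+o(1).$$
Validity therefore requires $\sqrt{N_1}\beta\to0$.

Unit balls with centers in $\mathbb X_1$ lie in $\mathbb X_0$. By (3) and (7),
$$\beta=\int f_1(x)\int_{\|u\|\le1}\{\mu_0(x)-\mu_0(x+u)\}\rho(u)\,du\,dx+O\big(\|f_1\|_\infty\|\mu_0\|_\infty e^{-c_0N_0}\big).\tag{15}$$
Here $\rho(u)=N_0\Psi(v_k\|u\|^k/3^k)/(3^kM)$, and $v_k$ is the volume of the unit ball. The kernel $\rho$ is radial and nonnegative. Since $\Psi(p)\ge(1-p)^{N_0}$, it satisfies $\rho(u)\ge c_0N_0$ for $\|u\|\le h$.

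*Step 2: the rate in part 3.* For $\mu_0(x)=\|x\|^2$, the linear term in (15) cancels, and $\beta\le-c_0h^2$ for large $N_0$. Validity requires $\sqrt{N_1}h^2\to0$, that is, $N_1=o(N_0^{4/k})$.

*Step 3: the rate in part 2.* Let $\mathbb F$ be the Fréchet space of bounded, continuously differentiable functions on $(0,1)^k$. Its seminorms are $\|f\|_J=\|f\|_\infty+\sup_J\|\nabla f\|$, for compact $J\subset(0,1)^k$. Let $\mathbb L$ be the Banach space of Lipschitz functions on $\mathbb X_0$. For each $N_0$, replacing $(f_1,\mu_0)$ by $(f,\mu)$ in (7) defines a continuous bilinear form $\beta(f,\mu)$ on $\mathbb F\times\mathbb L$, and this form satisfies (15).

Every $f\in\mathbb F$ is a linear combination of two densities in $\mathbb F$ that are bounded away from zero. Validity throughout $\mathcal Q$ thus implies that $\sqrt{N_1}\beta(f,\mu)$ is a bounded sequence for each pair $(f,\mu)$. Apply the uniform boundedness principle first on $\mathbb L$ and then on $\mathbb F$. It gives $C$ and $J$ such that, for all $N_0$, $f$ and $\mu$,
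$$\sqrt{N_1}\,|\beta(f,\mu)|\le C\|f\|_J\|\mu\|_{\mathbb L}.$$
Choose a nonzero smooth $g\ge0$ with compact support in $(0,1)^k\setminus J$. Take $f(x)=g(x)\cos(x_1/h)$ and $\mu(x)=h\cos(x_1/h)$, for which the right side is bounded in $N_0$. By (15), for large $N_0$,
$$\beta(f,\mu)=h\int g(x)\cos^2(x_1/h)\,dx\int_{\|u\|\le1}\{1-\cos(u_1/h)\}\rho(u)\,du+o(h)\ge c_0h .$$
Hence $\sqrt{N_1}\,h$ is bounded, that is, $N_1=O(N_0^{2/k})$. ∎
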